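# Undecidable Sampling Margins for a Fully Asynchronous Periodic Event-Triggered Observer Just Beyond the Averaging Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the convergence condition for the fully asynchronous distributed observer of Zheng, Ahn, Jiang, Yan and Shi can be improved. The graph is directed and rooted at the leader, and all clocks are periodic and start at time zero. First, we show that the observer converges for all link periods if each follower's product of gain, weighted in-degree and self-sampling period is at most 1. Second, we replace 1 by 1+ε, for any fixed rational ε∈(0,1), and allow no link period to exceed the common self-sampling period. Suitably weighted observers then emulate a class of signed time-varying linear systems exactly. This gives two lower bounds. If twelve clocks, each driving several links, have free periods and the other periods are given, it is undecidable whether the observer converges for all admissible periods or diverges for some arbitrarily small ones. If all periods are given rationals, deciding convergence is PSPACE-complete, even when the periods lie in [1−ε,1] and the same network converges under synchronous sampling.

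## I. Introduction

In cooperative output regulation, followers that cannot measure the leader estimate its state and dynamics with an adaptive distributed observer [2]. Zheng et al. [1] gave a periodic event-triggered version in which every link has its own sampling period, and every follower samples itself on a further clock. Their regulation theorems rest on the convergence of this observer. They prove convergence when κT≤M, where κ is the gain, T is the largest period, and M comes from a Lyapunov–Krasovskii estimate.

Sufficient conditions for asynchronous sampling have been obtained by averaging arguments [3] and by Lyapunov methods [4]. Multirate stability criteria go back to [5]. For rational periods, lifting to a common period gives an exact test, but that period can be exponentially long.

The closest negative results allow arbitrary switching. Kozyakin [6] showed that stability under arbitrary desynchronization is not a semialgebraic property. Blondel and Tsitsiklis [7] proved that boundedness of matrix products is undecidable. Blondel and Olshevsky [8] proved that consensus for a finite set of stochastic matrices is decidable but NP-hard. We know of no corresponding result for an averaging network driven by periodic clocks.

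Three features of the observer stand in the way of such a result:

1) There is no switching sequence to choose, since the periods determine the whole schedule.

2) The weights are constant and nonnegative, and there is one scalar gain.

3) A link is never switched off. A link with a nearly nominal period only perturbs an interpolation.

Our contributions are the following.

- The condition of [1] is improved to κd_iT^{ii}≤1, with no restriction on link periods (Theorem 1). The argument is of the standard type used in [3], and it locates the boundary.
- Arbitrarily close to this boundary, the observer can emulate signed time-varying recursions exactly (Theorem 2). The main step is an algebraic identity that builds an ideal sampler from slightly mistuned links.
- In that regime, the maximum allowable period of twelve designated clocks cannot be computed or approximated (Theorem 3). For given rational periods, convergence is PSPACE-complete (Theorem 4).

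Several tools are borrowed. Representing a signed signal as a difference is the dual-rail technique, used for example in [11]. Evaluating a quantified formula along a counter follows Cai and Furst [9]. Chinese remainder encodings are standard for periodic graphs [10].

*Notations.* The fractional part of x is {x}. On sequences indexed by ℤ, w is the delay (wz)(t)=z(t−1), and ∇=1−w. Functions of t act by multiplication. The indicator of t≡ρ (mod p) is π^p_ρ. The spectral radius is spr, and ‖·‖₁ is the sum of the absolute coefficients of a polynomial.

## II. Problem formulation

The leader, agent 0, obeys v̇=Sv, where all eigenvalues of S have zero real part. The graph has followers 1,…,N, weights a_ij≥0 with a_ii=0, and a spanning tree rooted at the leader. Put d_i=Σ_{j=0}^N a_ij.

The link j→i has a clock with ticks kT^{ij}, k≥0. Follower i samples itself at the ticks kT^{ii}. Let σ_ij(t) be the last tick not later than t. The observer of [1] is

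$$\dot{\hat S}_i=\kappa_1\sum_j a_{ij}(\bar S_{ij}-\bar S_{ii}),\qquad \dot{\hat v}_i=\hat S_i\hat v_i+\kappa_2\sum_j a_{ij}(\bar v_{ij}-\bar v_{ii}).\tag{1}$$

If agent j last transmitted on clock (i,j) at time t̄, then S̄_ij=Ŝ_j(t̄) and v̄_ij(t)=exp(S̄_ij(t−t̄))v̂_j(t̄). Leader links supply S and v(t) exactly. Every clock transmits at time 0. At a later tick σ, it transmits if

$$\|\hat S_j(\sigma)-\bar S_{ij}\|>\delta_Se^{-\gamma_S\sigma}\quad\text{or}\quad\|\hat v_j(\sigma)-\bar v_{ij}(\sigma)\|>\delta_ve^{-\gamma_v\sigma}.\tag{2}$$

The matrix S and the four positive constants in (2) are fixed arbitrarily throughout.

We say that the observer *converges* if Ŝ_i−S and v̂_i−v tend to zero for all initial estimates. It *diverges* if some initial estimate makes some Ŝ_i unbounded.

**Problem 1.** Given the graph, the gains, and either the periods or ranges for them, decide whether the observer converges.

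## III. Convergence up to the averaging bound

Consider the linear system

$$\dot z_i(t)=-\kappa d_iz_i(\sigma_{ii}(t))+\kappa\sum_{j=1}^Na_{ij}z_j(\sigma_{ij}(t)).\tag{3}$$

Call it *uniformly exponentially stable* (UES) if there are C,a>0 with the following property. Every solution started at a time s, with state and held samples bounded by 1, satisfies ‖z(t)‖≤Ce^{−a(t−s)}.

If the periods are rational, let Θ be a common multiple of them. All clocks tick at multiples of Θ, so z((k+1)Θ)=Φz(kΘ) for a fixed matrix Φ.

**Proposition 1.**

(a) If (3) is UES for κ=κ₁ and for κ=κ₂, the observer converges exponentially.

(b) Let the periods be rational and κ₁=κ₂=κ. The observer converges if and only if spr Φ<1. It diverges if spr Φ>1.

*Proof.* See Appendix A.

**Theorem 1.** If max{κ₁,κ₂}d_iT^{ii}≤1 for every i, the observer converges exponentially for all link periods.

*Proof.* See Appendix B.

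**Remark 1.** The constant in [1] satisfies M≤1/(8(2N+5)‖ℋ‖²), where ℋ is the grounded Laplacian. Theorem 1 permits M=1/max_i d_i. A two-follower example in Section VI shows that the number 1 cannot be raised for all graphs. The remaining question is whether a finer criterion, using the whole graph and all periods, can be exact above this bound.

## IV. Exact emulation beyond the bound

### A. The emulated systems

From now on, ε∈(0,1) is rational, κ₁=κ₂=1, and T^{ii}=1. For τ∈(0,1], define

$$\alpha_\tau(t)=\tau^2\{t/\tau\}(1-\{t/\tau\}),\qquad \psi_\tau(t)=\alpha_\tau(t)+\alpha_\tau(t+1).$$

Let **τ**=(τ_j) be a finite list of free periods in (0,1], and let Δ be a prime. We emulate recursions of the form

$$Y_k(t+\Delta^2)=\sum_{e:\,k_e=k}g_e\,\boldsymbol\tau^{\nu_e}\mu_e(t)\,Y_{l_e}(t),\qquad t\in\Delta\mathbb Z,\quad 1\le k\le n.\tag{4}$$

The sum runs over a finite list of terms. In each term, g_e is a rational of either sign and **τ**^{ν_e} is a monomial. The factor μ_e(t) is 1, a gate π^q_ρ(t), or ψ_{τ_j}(t+Δ). Call (4) UES if its solutions decay exponentially, uniformly in the starting time.

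**Theorem 2.** From ε and integers g≥1, q̄≥1, D≥0, one can compute a prime Δ>q̄ with the following property. Take any recursion (4) with Σ|g_e|≤g, monomial degrees at most D, and gate moduli in [max{4,1/ε}, q̄]. One can compute an observer with rational weights, independent of **τ**, such that:

1) d_i≤1+ε for all i, and each link period is either one of the τ_j or a fixed rational in [1−ε,1].

2) For each **τ** for which (4) is UES, the observer converges exponentially.

3) For each rational **τ** for which (4) has a solution on Δℤ with limsup_{t→∞} t⁻¹log‖Y(t)‖>0, the observer diverges.

For fixed ε and D, the construction takes time polynomial in g, q̄ and the size of (4).

### B. Proof of Theorem 2

We construct the graph and analyze (3) at integer times.

*1) Links and chains.*

**Proposition 2.** Let z be affine between consecutive integers, and let it be sampled and held with period τ∈(0,1]. The mean of the held signal over [t,t+1], t∈ℤ, is

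$$(L_\tau z)(t)=\alpha_\tau(t)z(t-1)+\big(1-\alpha_\tau(t)-\beta_\tau(t)\big)z(t)+\beta_\tau(t)z(t+1),\tag{5}$$

where β_τ=(1−τ+ψ_τ)/2. The three coefficients are nonnegative.

*Proof.* See Appendix C.

A *relay* is a follower with one incoming link, of weight 1. If that link has period 1, the relay outputs wz and is affine between integers. If the link has period τ and the sender is affine between integers, the relay outputs wL_τz at integer times.

A *word* is an operator

$$W=w^{e_0}L_{\theta_1}w^{e_1}\cdots L_{\theta_m}w^{e_m},\qquad m\ge0,\quad e_i\ge2,\quad\theta_i\in(0,1].$$

A chain of Σe_i relays realizes W. The condition e_i≥2 ensures that each link of period θ_i has a sender that is affine between integers. Every word is strictly causal, has finite memory, and takes convex combinations of its input values.

An *expression* is a formal rational linear combination of words. Its *cost* is the sum of the absolute values of its coefficients. A product of expressions is an expression, and its cost is at most the product of their costs.

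*2) Samplers and multipliers.*

**Proposition 3.** For every integer p≥4 and every ρ, the operator w^{4p}π^p_ρ∇ equals an expression with at most 36 words and cost at most 49p². Its only period other than 1 is p/(p+1). If this period is replaced by 1, the expression becomes a polynomial in w with ‖·‖₁≤64/p².

*Proof.* See Appendix D.

Put Γ=w^{4Δ}π^Δ_0∇. A *lattice signal* is a sequence supported on Δℤ. Every output of Γ is a lattice signal.

**Proposition 4.** Let Δ≥25. Let μ be a gate with 4≤q≤Δ/2, the function ψ_τ(·+Δ), or the constant τ. There is an expression E_μ of cost at most Δ⁶, with coefficients independent of τ, such that

$$E_\mu Y=w^{6\Delta}\mu Y\quad\text{for every lattice signal }Y.$$

*Proof.* See Appendix E.

*3) An amplifier.* Expressions have negative coefficients and large cost. We handle both problems by carrying signals on pairs of followers.

Let c₀=1/(1+ε²). Given inputs u^±, use relays to form their delays by one, two and three steps. Add two followers x^±, each with four incoming links of period 1. The links into x^± come from u^±, wu^∓, w²u^∓ and w³u^±, with respective weights c₀, c₀ε, c₀ε² and c₀ε³. These weights sum to 1+ε, so (3) gives

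$$(1+\varepsilon w)x^\pm=c_0w\big[(1+\varepsilon^3w^3)u^\pm+(\varepsilon w+\varepsilon^2w^2)u^\mp\big].$$

The factor 1+εw divides both the sum and the difference of the right-hand sides. Hence, up to terms proportional to (−ε)^t,

$$x^++x^-=A(u^++u^-),\qquad x^+-x^-=B(u^+-u^-),\tag{6}$$

$$A=c_0w(1+\varepsilon^2w^2),\qquad B=c_0w(1-\varepsilon w)^2.$$

The filter A is an average, whereas ‖B‖₁=λ:=(1+ε)²/(1+ε²)>1.

We use r such stages in series. The polynomial ∇B^r has 2r+2 coefficients of alternating sign, at degrees r,…,3r+1, and ‖∇B^r‖₁=2λ^r. It therefore has a coefficient b, at some degree j₀, with

$$|b|\ge\lambda^r/(r+1).\tag{7}$$

*4) The network.* Let Δ(r) be the least prime that is at least max{25, 1/ε, 2q̄, 6D+11, 12(r+1)g}. Choose the least r≥1 with

$$\lambda^r\ge2(r+1)\,g\,\Delta(r)^{6D+12},$$

and put Δ=Δ(r). By Bertrand's postulate, Δ(r) grows at most linearly in r. Thus r exists, and r=O(1+log(gq̄)) for fixed ε and D.

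For a term e, let E_e be the expression that first applies Γ, then E_{μ_e} if μ_e≠1, and then one E_{τ_j} for each factor of the monomial. Let n_e≤D+1 be the number of factors after Γ. Put

$$h_e=\Delta^2-(6n_e+4)\Delta-j_0-1\ge0,\qquad \mathcal E_{kl}=b^{-1}\sum_{e:\,k_e=k,\ l_e=l}g_ew^{h_e}E_e .$$

By (7), the total cost of ℰ_{k1},…,ℰ_{kn} is at most gΔ^{6D+12}/|b|≤1/2.

For each coordinate k, create two followers u_k^± and feed them into r amplifier stages, with final outputs x_k^±. For each word W with coefficient c in ℰ_{kl}, build two chains producing Wx_l^+ and Wx_l^−. Link them with period 1 and weight |c| to u_k^+ and u_k^−, in this order if c>0 and crosswise if c<0. Finally, link the leader to u_k^± with the weight that makes its in-degree 1. This weight is at least 1/2.

Every follower is reachable from the leader, and property 1) holds. The time bound follows because, for fixed D, each term contributes a bounded number of chains of length O(Δ²).

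*5) The two loops.* Put s_k=x_k^++x_k^−, x_k=x_k^+−x_k^− and Y_k=Γx_k. Apart from the decaying terms in (6),

$$s_k=A^rw\sum|c|\,Ws_l,\tag{8}$$

$$x_k=B^rw\sum_l\mathcal E_{kl}x_l=b^{-1}B^rw^{\Delta^2-4\Delta-j_0}\sum_{e:\,k_e=k}g_e\boldsymbol\tau^{\nu_e}\mu_eY_{l_e}.\tag{9}$$

The sum in (8) runs over the words of ℰ_{k1},…,ℰ_{kn}. The last equality in (9) is Proposition 4.

The last sum in (9) is a lattice signal. Since 2r+2≤Δ, the only degree of ∇B^r congruent to j₀ modulo Δ is j₀ itself. Applying Γ to (9) therefore selects the coefficient b and gives exactly (4).

To prove 2), start (3) at any time s with bounded data. After a fixed delay, (8), (9) and (4) hold up to errors O(ε^{t−s}), uniformly in s. The loop (8) is strictly causal, has finite memory, and has gain at most 1/2 in the supremum norm. So each s_k decays exponentially.

If (4) is UES, then Y decays exponentially, and by (9) so does each x_k. Every other state is a bounded finite-memory function of the x_k^±, up to O(ε^{t−s}). Equation (3) controls the states between integer times. Hence (3) is UES, and Proposition 1(a) applies.

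To prove 3), extend the given Y by zero off Δℤ, and define x_k by the last member of (9). Then Γx_k=Y_k, because Y solves (4). Set x_k^±=±x_k/2. Define all other states by the chain equations, the equations for u_k^±, and (6).

By (9), these definitions are consistent, and they solve (3) for all real times. All clocks tick at 0, so this is also the solution with initial state z(0). It grows exponentially, so spr Φ>1. Proposition 1(b) completes the proof. ∎

## V. Limits on convergence tests

### A. Ranges of periods

The condition in [1] guarantees convergence for all periods below a bound. We first consider guarantees of this form.

**Theorem 3.** Fix a rational ε∈(0,1). Consider observers with rational weights, κ₁=κ₂=1, T^{ii}=1 and d_i≤1+ε. Each link has either a given rational period in [1−ε,1] or one of twelve free periods τ₀,…,τ₁₁. No algorithm distinguishes the following cases, even if one of them is promised to hold:

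(i) The observer converges exponentially for every **τ**∈(0,1]¹².

(ii) For every T>0, it diverges for some **τ**∈(0,T]¹².

*Proof.* Sun [12], refining the negative solution of Hilbert's tenth problem, proved that no algorithm decides whether a given P∈ℤ[x₁,…,x₁₁] has a zero in ℤ¹¹. Let d≥1 bound the degree of P. Define the integer polynomial

$$Q(\boldsymbol\tau)=(\tau_0\cdots\tau_{11})^d\,P(\tau_1^{-1}-\tau_0^{-1},\dots,\tau_{11}^{-1}-\tau_0^{-1}).$$

Take Δ from Theorem 2 with g=2, q̄=1 and D=24d+24. Put

$$\xi=\frac{(\tau_0\cdots\tau_{11})^{2d+2}}{4\Delta^2},\qquad c=\frac1{\|Q\|_1^2+13}.$$

Emulate the scalar recursion Y(t+Δ²)=G(t)Y(t), where

$$G(t)=1+c\Big[\xi-Q(\boldsymbol\tau)^2-\sum_{j=0}^{11}\psi_{\tau_j}(t+\Delta)\Big].\tag{10}$$

Its absolute coefficients sum to at most 2. Also G>0, since 0≤ψ_τ≤1/2.

Suppose P(x)=0 for some x∈ℤ¹¹. For large m, take τ₀=1/m and τ_j=1/(m+x_j). Then Q=0 and every ψ_{τ_j} vanishes on ℤ. So G≡1+cξ>1, and Theorem 2 gives (ii).

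Suppose instead that P has no integer zero, and fix **τ**. Since log G≤G−1, it suffices to show that the long-run mean of the bracket in (10) is negative along each progression t+Δ²ℕ, uniformly in t. Write φ(x)={x}(1−{x}). There are three cases.

- *All 1/τ_j are integers.* Then Q²≥(τ₀⋯τ₁₁)^{2d}>ξ.

- *Some 1/τ_j is not an integer, but Δ²/τ_j is.* Then dist(1/τ_j,ℤ)≥Δ⁻². Since φ(x)≥dist(x,ℤ)/2, the triangle inequality gives, at every time,

$$\psi_{\tau_j}\ge\tfrac12\tau_j^2\operatorname{dist}(1/\tau_j,\mathbb Z)\ge\frac{\tau_j^2}{2\Delta^2}>\xi .$$

- *Some Δ²/τ_j is not an integer.* If it is irrational, the averages of φ along rotation by Δ²/τ_j tend uniformly to 1/6. If it has reduced denominator m≥2, use the identity

$$\frac1m\sum_{i=0}^{m-1}\varphi\Big(x+\frac im\Big)=\frac16-\frac{1/6-\varphi(mx)}{m^2}\ge\frac18 .$$

  In both situations, the long-run mean of ψ_{τ_j} is at least τ_j²/4>ξ, uniformly in the starting point.

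Thus the recursion is UES for each **τ**, and Theorem 2 gives (i). ∎

**Remark 2.** In these instances, the maximum allowable period of the twelve clocks, capped at 1, is either 1 or 0. No algorithm approximates it with error below 1/2.

Moreover, the polynomials without integer zeros are not recursively enumerable. So every sound criterion with algorithmically checkable certificates misses some instance of type (i). This covers any effective hierarchy of linear matrix inequalities, however large.

### B. Given periods

**Theorem 4.** Problem 1 with rational weights, κ₁=κ₂ rational, and given rational periods is in PSPACE. For each fixed rational ε∈(0,1), it is PSPACE-hard under all of the following restrictions together:

- κ₁=κ₂=1, T^{ii}=1 and d_i≤1+ε;
- all link periods lie in [1−ε,1];
- the observer converges if every period is replaced by 1.

*Proof.* See Appendix F.

**Remark 3.** Unless NP=PSPACE, convergence in this class has no general certificate of polynomial size that can be checked in polynomial time. With ε=0, Theorem 1 makes every such instance convergent.

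**Remark 4.** These are worst-case results. The networks are large, and their cancellations use exact weights and clocks that start together. In Theorem 3, each free clock drives several links, the other clocks are fixed, and the rate in (i) is not uniform in **τ**. We make no claim about the margin obtained when every clock is free independently.

## VI. Examples

*The constant in Theorem 1.* Take two followers with a₁₂=a₂₁=1, a₁₀=a₂₀=η, and all periods equal to T. The matrix Φ has the eigenvalue 1−κT(2+η). The observer therefore diverges when κd_iT>2(1+η)/(2+η), and this bound tends to 1 as η→0.

*The sampler.* For τ=4/5 and t=0,1,2,3,

$$25\alpha_\tau=(0,3,4,3),\qquad25\beta_\tau=(4,6,6,4).$$

The cyclic second differences are (6,−2,−2,−2) and (2,−2,−2,2). After adding 2, both vanish away from the residues 0 and −1. Proposition 3 rests on this localization.

*The amplifier.* For ε=1/2, the four weights are 4/5, 2/5, 1/5 and 1/10. One stage averages the sum signal and multiplies the amplitude of an alternating difference signal by 9/5.

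## VII. Conclusions

The convergence condition of [1] can be relaxed to κd_iT^{ii}≤1 with arbitrary link periods. Arbitrarily close to this bound, periodic clocks and nonnegative weights already suffice for exact emulation of signed recursions. There, an exact test is PSPACE-complete for given rational periods, and no exact test exists when twelve shared clock periods range over an interval. Efficient exact criteria beyond the bound must therefore use further structure, unless P=PSPACE.

## VIII. Appendix

### A. Proof of Proposition 1

Immediately after a tick σ, both errors in (2) are at most their thresholds. Hence each entry of Ŝ_i−S satisfies (3), with κ=κ₁, plus a forcing term bounded by Ce^{−γ_St}. The constant C does not depend on the initial estimates.

(a) By UES and variation of constants, Ŝ_i−S decays exponentially. So does S̄_ij−S.

Put ζ_i=e^{−St}v̂_i−v(0). With σ=σ_ij(t),

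$$e^{-St}\bar v_{ij}(t)-e^{-S\sigma}\hat v_j(\sigma)=e^{-St}\big(e^{\bar S_{ij}(t-\sigma)}-e^{S(t-\sigma)}\big)\bar v_{ij}(\sigma)+e^{-S\sigma}\big(\bar v_{ij}(\sigma)-\hat v_j(\sigma)\big).$$

The matrices e^{±St} grow at most polynomially. Therefore ζ satisfies (3), with κ=κ₂, plus a forcing term bounded by

$$C'e^{-at}\Big(1+\sup_{[0,t]}\|\zeta\|\Big)$$

for some C′,a>0. This bound also covers the term e^{−St}(Ŝ_i−S)v̂_i.

Variation of constants and Gronwall's inequality show that ζ is bounded. The forcing then decays exponentially. So do ζ_i and v̂_i−v=e^{St}ζ_i.

(b) If spr Φ<1, periodicity makes (3) UES, and (a) applies.

Otherwise, let ℓΦ=χℓ with ℓ≠0 and |χ|≥1. An entry z of the matrix errors satisfies z((k+1)Θ)=Φz(kΘ)+f_k. Here Σ_k|ℓf_k|≤C″, with C″ independent of the initial estimates. Hence

$$|\ell z(k\Theta)|\ge|\chi|^k\big(|\ell z(0)|-C''\big).$$

Choosing |ℓz(0)|>C″ proves both remaining claims. ∎

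### B. Proof of Theorem 1

We show that (3) is UES when κd_iT^{ii}≤1. Let T be the largest period and put z₀=0. A solution started at s grows by at most a fixed factor on [s,s+2T]. At later times, with σ=σ_ii(t) and u=t−σ,

$$z_i(t)=(1-\kappa d_iu)z_i(\sigma)+\kappa\sum_{j=0}^Na_{ij}\int_\sigma^tz_j(\sigma_{ij}(\theta))\,d\theta .\tag{11}$$

This is a convex combination of earlier samples. Fix t₁≥s+2T, and let m be the maximum of all |z_j| on [t₁−2T,t₁]. Induction over the ticks gives |z_i|≤m from t₁ onward.

Suppose a_ij>0 and |z_j|≤(1−c)m from some time t₂≥t₁ onward. Put c′=κa_ijT^{ii}c. By (11), |z_i|≤(1−c′)m at every self-sampling tick from t₂+2T onward. For t≥t₂+3T, (11) then gives

$$m-|z_i(t)|\ge mc'\big(1-\kappa d_iu+u/T^{ii}\big)\ge mc'.$$

Start at the leader with c=1 and follow the spanning tree. After time t₁+3NT, all states are bounded by (1−c_*)m, for a fixed c_*>0. Iterating proves UES, and Proposition 1(a) applies. ∎

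### C. Proof of Proposition 2

The samples used during [t,t+1) are taken in (t−1,t+1). Their time average is therefore a convex combination of z(t−1), z(t) and z(t+1).

Only the first sample can involve z(t−1). It is taken at t−θ, where θ=τ{t/τ}, and is held for a further time τ−θ≤1. The coefficient of z(t−1) is thus θ(τ−θ)=α_τ(t).

Let β be the coefficient of z(t+1). Test the formula on z(s)=s−t. Since α_τ′(s)=τ−2τ{s/τ} almost everywhere,

$$\beta-\alpha_\tau(t)=\frac12-\int_t^{t+1}\tau\{s/\tau\}\,ds=\frac{1-\tau+\alpha_\tau(t+1)-\alpha_\tau(t)}2 .$$

Hence β=β_τ(t). ∎

### D. Proof of Proposition 3

Let L=L_{p/(p+1)}, and omit the superscript on π^p. For s=t mod p in {0,…,p−1}, formula (5) becomes

$$(p+1)^2(L-I)=(s+1)(p-s)\,w^{-1}\nabla-s(p-s)\,\nabla .$$

The second differences of the two periodic coefficients are −2+p(π₀+π₋₁) and −2+2pπ₀, respectively. Define

$$X=\frac{(p+1)^2\,(wLw^{-1}+w^{-1}Lw-2L)+2(w^{-1}-2+w)}{p}.$$

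Since (w⁻¹−1)∇=w⁻¹−2+w, the constant parts cancel, leaving

$$X=(\pi_0+\pi_{-1})w^{-1}\nabla-2\pi_0\nabla .$$

Explicitly,

$$(Xz)(t)=\begin{cases}z(t+1)-z(t),&t\equiv-1,\\ z(t+1)-3z(t)+2z(t-1),&t\equiv0,\\0,&\text{otherwise.}\end{cases}$$

The signal w²Xz is supported on the residues 1 and 2. A second application of X reads only the residues −1, 0 and 1. Since p≥4, it sees only residue 1. Its output is (Xz)(t−1)=z(t)−z(t−1) at t≡0, and zero elsewhere. Thus

$$Xw^2X=\pi_0\nabla .$$

As X commutes with w^p, for 0≤ρ<p we obtain

$$w^{4p}\pi_\rho\nabla=w^{p+\rho}\,X\,w^{p+2}\,X\,w^{2p-\rho}.$$

The operator X has six terms, whose absolute coefficients sum to (4(p+1)²+4)/p≤7p. After expansion, all exponents are at least 3, so the 36 terms are words.

If L is replaced by L₁=I, then X becomes 2(w⁻¹−2+w)/p, whose absolute coefficients sum to 8/p. This gives the last claim. ∎

### E. Proof of Proposition 4

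Let Y be a lattice signal.

For a gate, take E_μ=Γw^{2Δ−4q}(w^{4q}π^q_ρ∇). At t∈Δℤ, the signal π^q_ρ∇Y equals π^q_ρ(t)Y(t), and at t−1 it vanishes. Hence E_μY=w^{6Δ}π^q_ρY. The cost is at most 49²Δ²q²≤Δ⁶.

Next, put L^{(c)}=w^{−c}L_τw^c. Its coefficients are those of (5), evaluated at t+c. For t∈Δℤ, the signal L^{(c)}Y vanishes at t±2. It equals α_τ(t+1+c)Y(t) at t+1, and β_τ(t−1+c)Y(t) at t−1. Therefore

$$\pi_0^\Delta\nabla w^{-2}L^{(c)}Y=-\alpha_\tau(\cdot+1+c)Y,\qquad \pi_0^\Delta\nabla wL^{(c)}Y=\beta_\tau(\cdot-1+c)Y .$$

It follows that

$$E_\psi=-\Gamma\big(w^{\Delta-1}L_\tau w^{\Delta-1}+w^{\Delta-2}L_\tau w^{\Delta}\big),\qquad E_\beta=\Gamma w^\Delta L_\tau w^{\Delta+1}$$

act on lattice signals as w^{6Δ}ψ_τ(·+Δ) and w^{6Δ}β_τ(·+Δ).

Finally, τ=1−2β_τ+ψ_τ at every time. So we may take E_τ=w^{6Δ}−2E_β+E_ψ. These expressions have cost at most 1+196Δ²≤Δ⁶. ∎

### F. Proof of Theorem 4

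*1) Membership.* Choose a common rational grid for all ticks. A common period contains at most exponentially many grid steps. Each step acts on the states and held samples by a rational matrix of polynomial size, computable from the step index in polynomial time.

By Proposition 1, we must form Φ and test spr Φ<1. This inequality holds exactly when Z−ΦᵀZΦ=I has a unique solution and that solution is positive definite. Cramer's rule and Sylvester's criterion reduce the test to determinants.

Iterated matrix products and determinants over the rationals are computable in space polylogarithmic in the input length [14]. Our input to these algorithms is exponentially long, but its bits can be recomputed on demand. The total space is therefore polynomial.

*2) An automaton for quantified formulas.* Deciding the truth of 𝖰₁x₁⋯𝖰_nx_n f(x), with f in conjunctive normal form, is PSPACE-complete [13]. Let p₁,…,p_{n+1} be the first n+1 primes, and let R be their product. Then R≥2^{n+1}.

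An automaton with states *start*, *wait*₁,…,*wait*_n, *yes* and *no* reads the counter values c=0,…,R−1. For c<2^n, let x be the binary expansion of c, with x₁ most significant. In state *start*, or in state *wait*_j when x_j=1, the automaton evaluates f(x). It then looks for the largest i such that x_i=0 and either

- 𝖰_i=∃ and f(x)=0, or
- 𝖰_i=∀ and f(x)=1.

It moves to *wait*_i if such an i exists. Otherwise it moves to *yes* or *no*, according to f(x). In all other situations it keeps its state.

This is depth-first evaluation with short-circuiting. Indeed, the next leaf required is x₁…x_{i−1}10…0, which is the first later counter value whose i-th bit is 1. Starting from *start* at c=0, the automaton therefore ends in *yes* exactly when the formula is true.

*3) A gated recursion.* One transition can be computed in logarithmic workspace from queries to the residues c mod p_j. To see this, precompute the Chinese remainder tables m_j(·)∈[0,R), for which

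$$c=\sum_jm_j(c\bmod p_j)-hR\quad\text{for some }0\le h\le n .$$

Column-by-column addition needs only a logarithmic carry. It gives the sign and any bit of the right-hand side for each candidate h, and hence every bit of c.

The configurations of this computation form a deterministic layered program of polynomial size. Pad it to a fixed polynomial length ℓ≥max{4,1/ε}, with one residue query per step. Identify its first and last layers with the automaton states. Modify it at c=R−1 so that *yes* returns to *start* through a dedicated step, while all other runs stop.

Use one coordinate for each configuration. A step in layer s that is taken when c≡ρ (mod p_j) becomes a term with the gate

$$m\equiv\rho\ell+s\pmod{\ell p_j}.$$

Give the dedicated step coefficient 2 and all other steps coefficient 1. This defines a recursion y(m+1)=G(m)y(m) of period Rℓ.

Its transition matrix over one period, starting at m=0, maps every basis vector to 0 or to 2e_start. It maps e_start to 2e_start exactly when the formula is true. So the recursion has an exponentially growing solution on ℤ if the formula is true. If the formula is false, this matrix has square zero and the recursion is UES.

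*4) Emulation.* Apply Theorem 2 with D=0 and with polynomial bounds g and q̄. Replace each gate m≡ρ′ (mod q) by t≡Δ²ρ′ (mod q). The prime Δ is coprime to all the moduli. Hence, on each residue class of Δℤ modulo Δ², the recursion (4) is a time shift of the one just constructed.

The observer therefore converges exactly when the formula is false. Since PSPACE is closed under complement, this proves hardness.

*5) Synchronous sampling.* Replace all periods by 1. Each E_e contains two samplers of modulus Δ and one of modulus q≥4. By Proposition 3, it becomes a polynomial with

$$\|E_e\|_1\le(64/\Delta^2)^2(64/q^2)\le2^{14}/\Delta^4 .$$

The first equality in (9) still holds. By (7) and Δ≥12(r+1)g, this loop has gain at most

$$\frac{\lambda^r}{|b|}\,\frac{2^{14}g}{\Delta^4}\le\frac{2^{14}(r+1)g}{\Delta^4}<1 .$$

The loop (8) still has gain at most 1/2. As in Section IV-B, (3) is UES and the observer converges. ∎

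## References

[1] S. Zheng, C. K. Ahn, X. Jiang, H. Yan and P. Shi, "Nonlinear cooperative output regulation with input delay compensation," arXiv:2409.05113, 2024.

[2] H. Cai, F. L. Lewis, G. Hu and J. Huang, "The adaptive distributed observer approach to the cooperative output regulation of linear multi-agent systems," *Automatica*, vol. 75, 2017.

[3] F. Xiao and L. Wang, "Asynchronous consensus in continuous-time multi-agent systems with switching topology and time-varying delays," *IEEE Trans. Autom. Control*, vol. 53, 2008; arXiv:math/0611932.

[4] F. Xiao, Y. Shi and W. Ren, "Robustness analysis of asynchronous sampled-data multi-agent networks with time-varying delays," *IEEE Trans. Autom. Control*, vol. 63, 2018; arXiv:1710.02014.

[5] V. S. Ritchey and G. F. Franklin, "A stability criterion for asynchronous multirate linear systems," *IEEE Trans. Autom. Control*, vol. 34, 1989.

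[6] V. S. Kozyakin, "Algebraic unsolvability of problem of absolute stability of desynchronized systems," *Autom. Remote Control*, vol. 51, 1990.

[7] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, 2000.

[8] V. D. Blondel and A. Olshevsky, "How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard," *SIAM J. Control Optim.*, vol. 52, 2014; arXiv:1202.3167.

[9] J.-Y. Cai and M. Furst, "PSPACE survives constant-width bottlenecks," *Int. J. Found. Comput. Sci.*, vol. 2, 1991.

[10] N. Morawietz and P. Wolf, "A timecop's chase around the table," arXiv:2104.08616, 2021.

[11] K. Oishi and E. Klavins, "Biomolecular implementation of linear I/O systems," *IET Syst. Biol.*, vol. 5, 2011.

[12] Z.-W. Sun, "Further results on Hilbert's Tenth Problem," *Sci. China Math.*, vol. 64, 2021.

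[13] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," *Proc. 5th ACM STOC*, 1973.

[14] A. Borodin, S. Cook and N. Pippenger, "Parallel computation for well-endowed rings and space-bounded probabilistic machines," *Inf. Control*, vol. 58, 1983.
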